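# Sharp Limits for the "Ahrens Algorithm" with Unequal Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ahrens algorithm samples from a bounded decreasing density on a bounded interval by rejection from $N$ strips of equal area. Hörmann bounded its rejection constant by $1+O(\log N/N)$. We determine how far this can be improved when the equal area rule is relaxed. If the areas may differ but are prescribed from the height, width and integral of the density, we find the optimal areas and the exact worst-case rejection constant for every $N\ge2$. The logarithm disappears, and the set-up remains a single pass. If only $k$ different areas are allowed, the logarithm becomes its $k$-th iterate, and this loss occurs for every continuous convex density that vanishes at the right endpoint. Finally we find the exact worst case for arbitrary design points. Its excess over 1 is asymptotically half of that for prescribed areas.

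AMS Subject Classification: 65C10, 41A44

## 1 Introduction

Strip methods generate random variates by rejection from a piecewise constant hat (Devroye [5, Chapter VIII.2], Ahrens [1]). Let $f\ge0$ be bounded and nonincreasing on $[a,b]$, with integral $A_f>0$, and put $f=0$ to the right of $b$. Design points $a=p_0<\dots<p_N$ with $p_N\ge b$ define the hat $f(p_{i-1})$ and the squeeze $f(p_i)$ on $[p_{i-1},p_i)$. Their areas are $A_h$ and $A_s$, and $A_{h-s}=A_h-A_s$. The rejection constant is $\alpha=A_h/A_f\le 1+A_{h-s}/A_f$. We write
$$B=f(a)(b-a)/A_f .$$

Ahrens [2] gives all strips the same area. One table then describes the hat, and the strip index can be drawn without reference to $f$. Hörmann [8] proved for this rule, when $p_N=b$, that
$$\frac{A_{h-s}}{A_f}\le\frac{K}{N-K}\quad(N>K),\qquad K=\log\frac{f(a)}{f(b)}\quad\text{or}\quad K=\log B+\log N+1. \tag{1}$$
He observed that for $f(b)=0$ the rule converges more slowly than equidistant points. We ask how much of the rule must be given up to remove this loss, and what the best possible bound then is.

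Later work treats different questions. Derflinger and Hörmann [4] study asymptotically optimal design points for a given smooth density. Chewi et al. [3] determine the order of the number of evaluations needed for a bounded rejection constant with discrete monotone distributions. Gaillard et al. [7] approximate monotone functions adaptively, with a number of evaluations that is optimal up to logarithmic factors.

Except in Section 3 we assume $N\ge2$ and rescale $f$ to lie in the class $\mathcal M(A)$ of nonincreasing functions $f\ge0$ on $[0,1]$ with $f(0)=1$ and integral $A=1/B\in(0,1)$. For $q>0$ let
$$[n]=1+q+\dots+q^{n-1},\qquad P=P(q)=[N],\qquad S(q)=P'(q)/P(q)^2,$$
with $[0]=0$, and define
$$G_N(A)=\min_{q>0}\Big(qA+\frac1{P(q)}\Big). \tag{2}$$
The terms of $P^2$ of degree at most $N-2$ add up to $P'$. Hence $1/S-1$ is a quotient of polynomials with positive coefficients, in which every exponent of the numerator exceeds every exponent of the denominator. So $S$ decreases strictly from 1 to 0, and the minimum in (2) is attained at the unique solution of $S(q)=A$. The function $G_N$ is increasing, continuous and less than 1 on $(0,1)$.

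Our benchmark is the guarantee for the geometrically increasing intervals of [5].

**Theorem 1.** *For $f\in\mathcal M(A)$ and $S(q)=A$, the points $p_i=[i]/P$ give $A_h\le G_N(A)$.*

*Proof.* We have $A_h=\sum_{i=1}^Nq^{i-1}f(p_{i-1})/P\le 1/P+qA_s\le 1/P+qA$. ∎

Here the points are fixed and the areas depend on the shape of $f$, so the advantages of Ahrens' rule are lost. Section 2 shows that the same guarantee is possible with fixed areas, and is then best possible. Section 3 determines how many different areas are needed. Section 4 improves Theorem 1 to the optimal bound for arbitrary design points.

## 2 Prescribed area approach

A single table is enough whenever the areas are known in advance. Given $c_1,\dots,c_N>0$, let
$$p_0=0,\qquad p_i=p_{i-1}+c_i/f(p_{i-1}). \tag{3}$$
We stop when $p_i\ge1$ or $f(p_i)=0$, and say that the areas *suffice* for $f$ if this happens for some $i\le N$. The generator draws $i$ with probability proportional to $c_i$ and treats an unused index as a rejection. The heights can be recovered from the $p_i$ by (3).

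Consider the weights
$$w_i=q^{i-1}[N+1-i]=q^{i-1}+\dots+q^{N-1},\qquad i=1,\dots,N.$$

**Theorem 2.** *Let $S(q)=A$.*

*(a) The areas $c_i=w_i/P^2$ suffice for every $f\in\mathcal M(A)$. Their sum is $G_N(A)$.*

*(b) If any $N$ areas suffice for all continuous $f\in\mathcal M(A)$, then the supremum of $A_h$ over these $f$ is at least $G_N(A)$. This holds even if unused indices and the part of the hat beyond 1 are not counted.*

*(c) Suppose $A\le(N-1)/(2N)$. If the areas in (a) are multiplied by a common factor for which $p_N=1$, then $A_{h-s}\le G_N(A)-A$.*

*Proof.* Put $s_i=q^{i-1}[N-i]$ for $0\le i\le N$. Then $s_0=P/q$, $s_N=0$, $s_i-s_{i+1}=q^{i-1}$, and
$$\sum_{i=1}^N s_i=P',\qquad \sum_{i=1}^N w_i=P+qP',\qquad w_i-s_i=q^{N-1}.$$
This gives the sum in (a), and also
$$G_N(A)-A=Nq^{N-1}/P^2>0. \tag{4}$$

We first prove an inequality that holds for all $q,\gamma>0$. Suppose that (3), with $c_i=\gamma w_i/P^2$, makes $N$ steps and ends at $p_N\le1$. Define $z_0,\dots,z_{N-1}$ by
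$$f(p_i)=\gamma e^{z_i}[N-i]/P,$$
so that $z_0=-\log\gamma$. From $e^x\ge1+x$ we get
$$p_N=\frac1P\sum_{i=0}^{N-1}q^ie^{-z_i}\ge1-\frac1P\sum_{i=0}^{N-1}q^iz_i .$$
The same inequality and summation by parts give
$$\frac{P^2}{\gamma}A_s\ge\sum_{i=1}^{N-1}s_ie^{z_i-z_{i-1}}\ge P'+\sum_{i=0}^{N-1}q^{i-1}z_i-\frac Pq z_0 .$$
The weights were chosen so that the same linear form in the $z_i$ appears in both lines. Eliminating it yields
$$A\ge A_s\ge\gamma\Big(S(q)+\frac{1-p_N+\log\gamma}{qP}\Big). \tag{5}$$

(a) If the areas did not suffice, we would have $p_N<1$. Then (5) with $\gamma=1$ would give $A>S(q)=A$.

(b) As in Kiefer's lower bound for integrating monotone functions [9], we run the algorithm on a test function and then change that function between the design points. For $r>0$ and $Q=r^N$ let
$$g_r(x)=\frac{1-x}{1+(Q-1)x}.$$
Take any points $0=x_0\le\dots\le x_N=1$. Put $v_i=1+(Q-1)x_i$ and $t_i=v_i/v_{i-1}$, so that $\prod t_i=r^N$. For $r\ne1$ we have $g_r(x_i)=(Q/v_i-1)/(Q-1)$, and therefore
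$$A_h=\frac{Q\sum(t_i-1)-(Q-1)}{(Q-1)^2},\qquad A_s=\frac{Q\sum(1-1/t_i)-(Q-1)}{(Q-1)^2}. \tag{6}$$
By the inequality of the arithmetic and geometric means, $A_h$ is smallest and $A_s$ is largest when all $t_i=r$. In that case $x_i=[i]/[N]$ and $g_r(x_i)=[N-i]/[N]$, with brackets taken at $r$. Thus all choices of points satisfy $A_h\ge rS(r)+1/P(r)$ and $A_s\le S(r)$. By continuity this also holds for $r=1$. Consequently
$$A_h\ge G_N(A_s)\qquad\text{for } g_r, \text{ whenever } A_s>0. \tag{7}$$

Now run (3) on $g_r$ with the given areas, cutting off at 1. That is, let
$$x_i=\min\big(1,\;x_{i-1}+c_i/g_r(x_{i-1})\big)\quad(i<N),\qquad x_N=1,$$
where $c_i/0=\infty$. The resulting areas $A_s(r)\le\int g_r\le A_h(r)$ are continuous in $r$. The integral tends to 0 as $r\to\infty$ and to 1 as $r\to0$.

By (4) we can take $A'<A$ so close to $A$ that $G_N(A')>A$. If $A_s(r)=A'$ for some $r$, we use that $r$ and (7). Otherwise $A_s(r)<A'$ for all $r$, and we take $r$ small. In both cases
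$$A_s(r)<A<G_N(A')\le A_h(r).$$
Hence there is a continuous, strictly decreasing $f\in\mathcal M(A)$ that agrees with $g_r$ at all $x_i$. The areas suffice for $f$, so its design points, cut off at 1, are exactly the $x_i$. Its hat has area $A_h(r)\ge G_N(A')$ over $[0,1]$. Let $A'\uparrow A$.

(c) Since $S(1)=(N-1)/(2N)$, we have $q\ge1$. Hence $P\le Nq^N$, and (4) gives $1/(qP)\le G_N(A)-A$. With $p_N=1$, inequality (5) forces $\gamma\le1$. Subtracting (5) from $A_h=\gamma G_N(A)$ gives
$$A_{h-s}\le (G_N(A)-A)\,\gamma(1-\log\gamma)\le G_N(A)-A. \qquad∎$$

So $G_N(A)/A$ is the exact worst-case rejection constant of the best prescribed area rule. Part (c) uses the same assumption $p_N=b$ as (1).

The index distribution in Theorem 2 depends only on $N$ and $A$. A simpler distribution already removes the logarithm.

**Corollary 3.** *Let $K=1+2\max(0,\log(B/2))$ and $N>K$. The areas*
$$c_i=\frac{2A\,(N+1-i)}{N(N-K)}$$
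*suffice for every $f\in\mathcal M(A)$ and give $\alpha\le(N+1)/(N-K)$.*

*Proof.* These are the areas of (5) for $q=1$ and $\gamma=2AN/(N-K)\ge2A$. Thus $2\log\gamma\ge1-K$. If $p_N<1$, then (5) gives $A>\gamma(N-1+2\log\gamma)/(2N)\ge A$, a contradiction. Summing the areas gives the bound. ∎

For this rule the index is the smaller of two distinct integers drawn at random from $\{1,\dots,N+1\}$. As in Ahrens' algorithm, no alias table, guide table or search is needed.

## 3 Few different areas

Another way to stay close to the equal area rule is to use $k$ groups of strips, with one area for each group. In this section the areas and design points may depend on $f$ in any way. We also allow the hat of a strip to be higher than $f(p_{i-1})$.

Define iterated logarithms by $\ell_0=N$ and $\ell_j=\max(1,\log\ell_{j-1})$, and let $\log^*N$ be the first $j$ with $\ell_j=1$. Put $T(x)=\int_x^\infty f$.

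**Theorem 4.** *Let $N,k\ge1$ and $\ell=\ell_k$.*

*(a) Every bounded nonincreasing $f$ on $[a,b]$ has a hat with at most $N$ strips and at most $k$ different areas such that*
$$\frac{A_{h-s}}{A_f}\le\frac{\ell+2\log\ell+C_B}{N},$$
*where $C_B$ depends only on $B$.*

*(b) Suppose that $f$ is continuous on $[a,b]$ and positive on $[a,b)$, and that $f/T^\theta$ is nonincreasing on $[a,b)$ for some $\theta\in(0,1)$. Then every hat with at most $N$ strips and at most $k$ different areas satisfies*
$$\frac{A_{h-s}}{A_f}\ge\theta\,\frac{\ell-\log\ell-4}{N}.$$

*(c) If $f$ is continuous and convex, positive on $[a,b)$ and zero at $b$, then every such hat satisfies*
$$\alpha\ge1+\frac{\ell-\log\ell-4}{4N}.$$

*Proof.* Rescale so that $[a,b]=[0,1]$ and $A_f=1$. Then $f(0)=B$. Let $c_i$ be the area of strip $i$ and $r_i=f(p_i)/f(p_{i-1})$. The strip contributes at least $c_i(1-r_i)$ to $A_{h-s}$, with equality if its height is $f(p_{i-1})$.

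(a) A single strip has $A_{h-s}\le B$, so we may assume that $N$ exceeds a constant depending on $B$. We may also assume $\ell\ge10$. Otherwise we use the largest $k'<k$ with $\ell_{k'}\ge10$, for which $\ell_{k'}<e^{10}$.

Put $x_j=\ell_{k-j}$, so that $x_0=\ell$, $x_j=e^{x_{j-1}}$, $x_k=N$ and $\sum_j1/x_j\le2/\ell$. Define levels and areas by
$$y_0=B,\quad y_j=\frac1{x_jx_{j-1}^2}\quad(1\le j\le k),$$
$$d_1=\frac1{N(1-5/\ell)},\quad d_{j+1}=\frac1{Nx_jx_{j-1}}\quad(1\le j<k).$$
Run (3), giving area $d_j$ to a strip whose height lies in $(y_j,y_{j-1}]$. These strips form group $j$. If a positive height is at most $y_k$, one final strip of area $d_k\ge y_k$ reaches 1.

We use the telescoping estimate of [8]. Apply $1-r_i\le-\log r_i$ to all strips of a group except the last. This shows that group $j$ contributes at most $d_j(\log(y_{j-1}/y_j)+1)$ to $A_{h-s}$.

Let $E=\log B+\ell+2\log\ell+2$. Group 1 and the final strip together contribute at most $d_1E$. Since $A_s\le1$, they contain at most $1/d_1+E$ strips.

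For $j\ge1$, group $j+1$ contributes at most
$$d_{j+1}(x_j+2\log x_j+1)\le\frac2{Nx_{j-1}}.$$
Its strips have width at least $d_{j+1}/y_j=x_{j-1}/N$, so there are at most $2N/x_{j-1}$ of them.

The total number of strips is therefore at most $N(1-5/\ell)+E+4N/\ell$. This is at most $N$ for large $N$, because $\ell\le\log N$. Finally,
$$NA_{h-s}\le(1+10/\ell)E+1\le\ell+2\log\ell+2\log B+20 .$$

(b) Discard strips that begin at or beyond 1. Put $T_i=T(p_i)$ and $m_i=T_{i-1}-T_i\le c_i$. The hypothesis implies $f(1)=0$ and
$$r_i\le(T_i/T_{i-1})^\theta\le1-\theta m_i/T_{i-1}.$$
Hence
$$A_{h-s}\ge\sum_i c_i(1-r_i)\ge\theta\tau,\qquad\text{where }\tau=\sum_i\frac{c_im_i}{T_{i-1}}. \tag{8}$$
We must show that $V=N\tau$ is at least $\ell-\log\ell-4$. We have $V\ge N\sum m_i^2\ge1$, and we may assume $\tau<1$.

For a set $I$ of strips put $t=1-\sum_{i\in I}m_i$. We claim that
$$\log\frac1{t+\tau}\le1+\sum_{i\in I}\frac{m_i}{T_{i-1}}. \tag{9}$$
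Let $u_i=t+\tau+\sum_{j\in I,\,j>i}m_j$. This sequence decreases from $1+\tau$ to $t+\tau$, and $u_i\ge\max(T_i,\tau)$. For $i\in I$,
$$\log\frac{u_{i-1}}{u_i}\le\frac{m_i}{u_i}=\frac{m_i}{u_{i-1}}+\frac{m_i^2}{u_{i-1}u_i}\le\frac{m_i}{T_{i-1}}+\frac{c_im_i}{\tau T_{i-1}}.$$
Summing over $I$ proves (9).

Now let $d_1>d_2>\cdots$ be the different areas of the given hat. Let $I_j$ be the set of strips of area at least $d_j$. Let $t_j$ be the mass of $f$ in the other strips, and put $t_0=1$. Then
$$t_{j-1}\le Nd_j,\qquad d_j\sum_{i\in I_j}\frac{m_i}{T_{i-1}}\le\tau .$$
With $\zeta_j=9V/(t_j+\tau)$, inequality (9) gives
$$\log\zeta_j\le1+\log(9V)+V/t_{j-1}.$$

Let $J\le k$ be the first index with $t_J\le\tau$. Then $\zeta_J\ge N$. For $2\le j\le J$ we use $1+\log(9V)\le3.5V$ and $\tau<t_{j-1}\le1$ to get
$$\log\zeta_j\le4.5V/t_{j-1}\le\zeta_{j-1}.$$
All $\zeta_j$ exceed 1, so induction gives $\ell_{J-1}\le\zeta_1$. Since $\log\zeta_1\le V+\log V+4$, we obtain
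$$\ell\le\ell_J\le V+\log V+4.$$
Either $V\ge\ell$, or this inequality gives $V\ge\ell-\log\ell-4$.

(c) The function $f$, extended by zero, is convex. The triangle below a tangent lies below its graph, so $2|f'|T\ge f^2$ almost everywhere. This says that $(f^2/T)'\le0$, and (b) applies with $\theta=1/2$. Convexity also gives $m_i\le c_i(1+r_i)/2$. By (8),
$$A_h-A_f\ge\tfrac12\sum_i c_i(1-r_i)\ge\tau/4,$$
and the bound on $V$ completes the proof. ∎

For $f(x)=(b-x)^m$ we can take $\theta=m/(m+1)$. So the coefficient of $\ell$ in (a) cannot be replaced by a smaller one that holds for all densities.

For every density in (c), including the linear density with $f(b)=0$, the rate $\alpha=1+O(1/N)$ is attainable if and only if $k\ge\log^*N-O(1)$. No fixed number of strip areas is enough.

## 4 Arbitrary design points

We now drop all restrictions on the areas. For $q>0$ define $Z=Z_q$ by
$$Z(t)=0\quad(t<0),\qquad Z(t)=1+\frac1q\int_{t-1}^tZ(s)\,ds\quad(t\ge0). \tag{10}$$
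The solution is the sum that appears in Erlang's formula for the M/D/1 queue,
$$Z(t)=\sum_{0\le j\le t}\frac1{j!}\Big(\frac{j-t}{q}\Big)^je^{(t-j)/q}.$$
For $t>0$, $t\neq1$, we have $qZ'(t)=Z(t)-Z(t-1)$. This derivative starts positive and cannot have a first zero, so $Z$ is strictly increasing on $[0,\infty)$. Put
$$C(q)=1-q+\frac q{Z_q(N-1)},\qquad F_N(A)=\inf_{q>0}\big(qA+C(q)\big).$$

**Theorem 5.** *(a) For every $f\in\mathcal M(A)$ there are $N$ strips with $A_h\le F_N(A)$.*

*(b) For every $\varepsilon>0$ there is a continuous $f\in\mathcal M(A)$ with $f(1)=0$ such that every hat with $N$ strips has area at least $F_N(A)-\varepsilon$. The same holds for every hat that is a positive combination of $N$ indicator functions of intervals.*

If the integral of $f$ is left free, the worst case of $A_h-A_f$ corresponds to $q=1$. That problem is equivalent to the inspection game with linear loss solved by Diamond [6]. We borrow his idea of randomizing over a one-parameter family of grids. The other values of $q$ are needed to fix the integral, and hence to treat the rejection constant.

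*Proof.* Fix $q$, and put $n=N-1$ and $\kappa=1/Z(n)$.

*A random grid.* For $U$ uniform on $(0,1)$ let $p_0=0$ and
$$p_i=1-\kappa Z(n-i+U),\qquad i=1,\dots,N. \tag{11}$$
Then $p_N=1$. Let $\nu(x)$ be the right end of the strip containing $x$, with $\nu(1)=1$.

If $x=1-\kappa Z(t)$ with $0\le t\le n$, then $\nu(x)=1-\kappa Z(s)$, where $s$ is uniform on $(t-1,t)$. By (10),
$$\mathbb E\,\nu(x)=1-\kappa q\,(Z(t)-1)=qx+C(q).$$
For $x>1-\kappa$ we have $\nu(x)=1\le qx+C(q)$.

For $0<y<1$ let $x(y)=\sup\{x:f(x)>y\}$. The hat exceeds $y$ on a set of length at most $\nu(x(y))$, and $\int_0^1x(y)\,dy=A$. Therefore
$$\mathbb E\,A_h\le qA+C(q). \tag{12}$$

*A density for which these grids are optimal.* Put $Y(t)=Z(n-t)$. Define $f_q(0)=1$, $f_q=0$ on $[1-\kappa,1]$, and
$$f_q(1-\kappa Z(t))=1-\kappa Y(t),\qquad0\le t<n.$$
Let $A_q$ be its integral. For this function $x(y)\le1-\kappa$. For each $y$, the hat almost surely exceeds $y$ on a set of length exactly $\nu(x(y))$. So (12) is an equality for $f_q$.

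For any design with $p_N=1$, the quantity $1-A_h$ is the area of the union of the rectangles $[p_i,1]\times[f_q(p_i),1]$, $1\le i\le n$. Moving a point $p_i>1-\kappa$ to $1-\kappa$ can only enlarge this union. We may therefore write the interior points as $1-\kappa Z(t_j)$ with $0\le t_1\le\dots\le t_n<n$. Put $t_0=-1$. Then
$$\frac{1-A_h}{\kappa^2}=\sum_{j=1}^n\big(Z(t_j)-Z(t_{j-1})\big)Y(t_j),$$
which equals
$$\int_{[0,t_n]}Y(s+1)\,dZ(s)+\sum_{j=1}^n\int_{(t_{j-1},t_j]}\big(Y(t_j)-Y(s+1)\big)\,dZ(s). \tag{13}$$
Here $dZ$ includes the unit atom at 0.

Since $Y(s+1)=0$ for $s>n-1$, the first integral takes its maximal value whenever $t_n\ge n-1$. The $j$-th integrand in the sum is nonnegative for $s>t_j-1$ and nonpositive otherwise. So the $j$-th term is at most $W(t_j)$, where
$$W(t)=\int_{(t-1,t]}\big(Y(t)-Y(s+1)\big)\,dZ(s).$$
The function $W$ is continuous on $[0,n)$, since the atom leaves the range of integration at $t=1$, where its integrand vanishes. For non-integer $t$,
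$$W'(t)=Y'(t)\big(Z(t)-Z(t-1)\big)+Z'(t)\big(Y(t)-Y(t+1)\big)=qY'Z'-qZ'Y'=0.$$
Thus $W$ is constant.

Every grid (11) has $t_j=j-1+U$ and so maximizes all terms of (13) at once. These grids are therefore all optimal for $f_q$. Their common value of $A_h$ is its mean, and we obtain
$$\min A_h=qA_q+C(q)\qquad\text{for } f_q. \tag{14}$$

*Choice of $q$.* The integral $A_q=\kappa\int_0^n(1-\kappa Y)Z'\,dt$ is continuous in $q$. As $q\to\infty$, we have $A_q\le1-\kappa\le1-e^{-n/q}\to0$. From (10), $Z(n)\ge Z(n/2)/(2q)$. So the point of the graph with $t=n/2$ shows that $A_q\ge(1-2q)^2$ for $q<1/2$. Hence $A_q$ takes every value in $(0,1)$.

Apply (12) to $f_q$ with every value of the grid parameter and compare with (14). This shows that
$$qA_q+C(q)=F_N(A_q).$$
Choosing $A_q=A$ in (12) proves (a).

For (b), choose $A_q=A'<A$ and put $f(x)=\max\big(f_q(x),(1-x)^\lambda\big)$, with $\lambda>0$ chosen so that the integral is $A$. This function is continuous, is positive on $[0,1)$, and has $f(0)=1$. Every strip hat for $f$ dominates the hat of $f_q$ with the same design points, so its area is at least $F_N(A')$. The function $F_N$ is concave and finite, hence continuous, on $(0,1)$. Take $A'$ close to $A$.

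Finally, let $h\ge f$ be a positive combination of indicators of $N$ intervals, which we may take to be closed on the left and open on the right. Its running minimum $\min_{0\le s\le x}h(s)$ still dominates $f$ and drops only at right endpoints of the intervals. At least one such endpoint is $\ge1$. So the running minimum is a hat with at most $N$ strips, and its area is no larger. ∎

Part (b) covers overlapping strips and the horizontal rectangles of the ziggurat method [10]. Applied to $f-f(b)$, the theorem also gives the best bound for $N$ strips in terms of $f(a)$, $f(b)$, $b-a$ and $A_f$.

To compare our results, let
$$\psi(u)=uA+\frac u{e^u-1},\qquad\psi(0)=1,\qquad\Lambda(A)=\min_{u\in\mathbb R}\psi(u).$$

**Corollary 6.** *For fixed $A$ and $N\to\infty$,*
$$G_N(A)-A\sim\frac{\Lambda(A)}N,\qquad F_N(A)-A\sim\frac{\Lambda(A)}{2N}.$$
*Moreover, there is an $f\in\mathcal M(A)$ with $A_{h-s}\ge\Lambda(A)/N$ for all $N$ and all design points.*

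*Proof.* For $G_N$ put $q=e^\sigma$ and $m=N$. The expression to be minimized, less $A$, is
$$(q-1)\Big(A+\frac1{e^{\sigma m}-1}\Big)=\frac{q-1}{\sigma m}\,\psi(\sigma m). \tag{15}$$
By continuity we may ignore $\sigma=0$.

For $F_N$ put $q=(e^\sigma-1)/\sigma$. The function $z(t)=\frac q{q-1}(1-e^{-\sigma t})$ satisfies the integral equation in (10) for all real $t$. On $(-1,0)$ we have $z(t)<Z(t)<z(t+1)$. The two differences satisfy the homogeneous equation for $t\ge0$ and cannot have a first zero, so these inequalities persist. Hence $Z(N-1)=z(m)$ for some $m\in[N-1,N]$, and $qA+C(q)-A$ is again given by (15).

Since $\psi(u)\ge\min(A,1-A)|u|$, the value of (15) is $O(1/N)$ only if $q\to1$, that is, $\sigma\to0$. Then $(q-1)/\sigma$ tends to 1 for $G_N$ and to $1/2$ for $F_N$. This gives the lower asymptotic bounds. Taking $\sigma=u/N$ with $\psi(u)$ close to $\Lambda(A)$ gives the upper bounds.

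For the last statement take $f(x)=(1-x)/(1+(Q-1)x)$, with $Q=e^u$ chosen so that its integral $(Qu-Q+1)/(Q-1)^2$ equals $A$. By (6) and $t+1/t-2\ge\log^2t$,
$$A_{h-s}\ge\frac{Q}{(Q-1)^2}\sum_i\log^2t_i\ge\frac{Qu^2}{N(Q-1)^2}=\frac{\psi(u)}N .$$
The case $A=1/2$ follows by letting $u\to0$. ∎

So for $A<1/2$ the bound of Theorem 2(c) is asymptotically the best worst-case bound on $A_{h-s}$ for any design points.

Table 1 compares the guarantees for the test densities of [8], which are proportional to $(2-x)^\beta$ on $(0,1)$. For Theorems 2 and 5 we evaluated (15) with $m=N$ and $m=N-1$, respectively, and with $\sigma m=2.2$, $5.4$, $10.8$ in the three columns. The simple rule of Corollary 3 is weaker than (1) when $B$ is large compared with $N$. Theorem 2 improves on (1) in every column.

| $N$ | bound | $\beta=10$ | $\beta=10^2$ | $\beta=10^4$ |
|---|---|---|---|---|
| 100 | equal areas, better bound in (1) | 0.074 | 0.105 | 0.164 |
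| | Corollary 3 | 0.042 | 0.092 | 0.212 |
| | Theorem 2 | 0.038 | 0.069 | 0.126 |
| | Theorem 5 | 0.019 | 0.035 | 0.063 |
| 1000 | equal areas, better bound in (1) | 0.0070 | 0.0120 | 0.0167 |
| | Corollary 3 | 0.0041 | 0.0086 | 0.0180 |
| | Theorem 2 | 0.0038 | 0.0067 | 0.0120 |
| | Theorem 5 | 0.0019 | 0.0034 | 0.0060 |

Table 1: Upper bounds for $\alpha-1$. The equal area rows are taken from [8]. The other entries are rounded up.

## 5 Conclusions

For bounded monotone densities on a bounded interval, the factor $\log N$ in (1) can be removed while keeping one table, a one-pass set-up and an index distribution known in advance. The best worst-case rejection constant for prescribed areas is exactly $G_N(A)/A$. With arbitrary design points it is exactly $F_N(A)/A$, which asymptotically halves the excess over 1. For $A_{h-s}$ our upper and lower bounds agree only asymptotically.

The logarithm cannot be removed with a fixed number of strip areas. For continuous convex densities that vanish at the right endpoint, $k$ areas leave its $k$-th iterate, and $\log^*N-O(1)$ areas are necessary and sufficient for the rate $1+O(1/N)$.
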